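\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{{\sf N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\rt}{\mathrm{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\title{Disagreement in High Dimensions from Two Linear Equations}
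\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The disagreement between two trained models can be measured without labels, which makes it useful under distribution shift.
Lee, Moniri, Huang, Dobriban and Hassani computed its high-dimensional limit in random features ridge regression, for models that share their training sample, their weights, or neither.
Their derivation assumes a Gaussian equivalence principle, imports a variance formula, and analyzes five linear pencils by operator-valued free probability.
We give a short proof that needs none of these.
Gaussian integration by parts and a leave-one-out identity, applied to the nonlinear model itself, produce two linear equations in two unknowns.
All three formulas are read off from their solution.
The proof requires no smoothness of the activation and also covers partially shared samples and weights.
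We point out two degenerate situations that the original statement has to exclude, and give a counterexample for each.
\end{abstract}

\section{Introduction}

A predictor is often deployed on inputs that differ from those it was trained on, and labels for the new inputs are usually scarce.
One can still train two predictors and record how much their outputs differ.
Baek et al.\ \cite{BJRK22} found that this \emph{disagreement}, plotted for the target domain against the source domain, tends to follow the same line as the test error.

Lee et al.\ \cite{LMH23} studied this observation in random features regression.
Their main result, \cite[Theorem 3.1]{LMH23}, gives the exact limit of three kinds of disagreement, and their conclusions about linear trends are deduced from it.
Its proof has three parts.
First, the nonlinear features are replaced by noisy linear ones; this step is stated as a claim and is not proved.
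Second, the variance and second moment of one model are taken from \cite{TAP21}.
Third, four cross terms are computed by operator-valued free probability, using linear pencils with $6$, $14$, $12$, $14$ and $12$ block rows.
The resulting formulas are compact and involve a single implicit scalar.
This suggests the following question:

\begin{center}
\textit{Can the limits of disagreement be derived by one elementary calculation,\\ carried out in the nonlinear model itself?}
\end{center}

We show that they can.
The joint behavior of two fitted models is governed by two numbers: the inner product of their coefficient vectors and the inner product of their residual vectors.
The first is a sum over shared neurons, and the second is a sum over shared samples.
Evaluating one term of each sum gives a closed $2\times2$ linear system.

\subsection{Main Contributions}

\begin{itemize}
\item We prove the three formulas of \cite{LMH23}, in both domains and for every ridge parameter $\gamma>0$ (Theorem \ref{thm:main}).
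The only external inputs are the textbook facts listed in Section \ref{sec:facts}.
In particular, we assume neither Gaussian equivalence nor any limit law for the spectrum of a random matrix.

\item The three formulas are special cases of one statement about models that share arbitrary fractions of their neurons and samples (Proposition \ref{prop:overlap}).
The variance formula of \cite{TAP21} and the self-consistent equation come out of the same argument.

\item Read literally, the conditions of \cite{LMH23} admit two degenerate situations: covariance matrices of unbounded norm, and an activation with mean zero in the source domain but not in the target domain.
We show that the formulas can be false in each (Proposition \ref{prop:counter}), and we identify the missing term in the second.
These are the only cases of the original statement that we exclude.
\end{itemize}

\subsection{Related Work}

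\paragraph{Random features model.}
The model is due to \cite{RR07}.
Its limiting risk was found in \cite{MM22} for isotropic inputs and in \cite{TAP21} under covariate shift.
Splitting the variance according to the source of randomness, which amounts to comparing coupled models, was studied in \cite{dRBK20,AP20,LD21}.

\paragraph{Other routes to the asymptotics.}
The shortest related calculations we know use $S$-transforms.
They give variance decompositions for linear and noisy linear features \cite{AZP24}, and the risk of linear features under covariate shift \cite{ABZPP25}.
They start from free probability, and would need a universality theorem for pairs of nonlinear models in order to yield Theorem \ref{thm:main}.
For a single model, Gaussian equivalence theorems are proved in \cite{HL23,MS22,YMS26}; the last of these also shows, in another setting, that a rank-one mean term can change the test error.
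Deterministic equivalents for the test error are obtained in \cite{LP23} for centered Lipschitz features, through a Dyson equation, and in \cite{DLM24} under concentration assumptions on the features.
We do not know of an earlier proof of Theorem \ref{thm:main} that does not assume Gaussian equivalence.

\paragraph{Technical tools.}
Each of our tools is known.
The closest work in method is \cite{BK24,KPDTB24}, which derives fixed-point equations for inner products of linear-model estimators, and of their residuals, on overlapping subsamples.
Lemma \ref{lem:stein} is the covariance identity for the Gaussian divergence \cite{Nua06}, developed for high-dimensional statistics as the second-order Stein formula in \cite{BZ21}.
Leaving out a sample and a predictor in turn follows \cite{EBBLY13}, and leaving out a neuron follows \cite{LLC18}.
Lemma \ref{lem:fresh} is a weak form of the kernel linearization in \cite{ElK10,MM22}.
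Pairing integration by parts with the Poincar\'e inequality is standard \cite{PS11}, as is approximating the nonlinearity in $L^2$ \cite{CS13}.
Our contribution is to apply these tools to neurons and samples symmetrically, so that the equations close for nonlinear features.

\section{Preliminaries}

\subsection{Problem Setting}

We use the model of \cite{LMH23}.
The training data are
\[
x_i\sim\normal(0,\Sigma_\rs),\qquad y_i=\beta^\top x_i/\sqrt d+\ep_i,\qquad i\in[n],
\]
where $\beta\sim\normal(0,I_d)$ and $\ep_i\sim\normal(0,\sigma_\ep^2)$.
The neurons have weights $w_k\sim\normal(0,I_d)$, $k\in[N]$.
The variables $\beta,x_i,\ep_i,w_k$ are independent.
Let $X\in\R^{d\times n}$ have columns $x_i$, let $W\in\R^{N\times d}$ have rows $w_k^\top$, and let $Y=(y_i)_{i\in[n]}$.
Given an activation $\sigma$, acting entrywise, and $\gamma>0$, put
\[
F=\sigma(WX/\sqrt d),\qquad K=F^\top F/N+\gamma I_n,\qquad \bar K=FF^\top/N+\gamma I_N .
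\]
Ridge regression on these features predicts
\begin{equation}\label{eq:pred}
\hat y(x)=a^\top\sigma(Wx/\sqrt d),\qquad a=FK^{-1}Y/N .
\end{equation}
A test input from domain $j\in\{\rs,\rt\}$, source or target, is an independent vector $x\sim\normal(0,\Sigma_j)$.

\subsection{Definition of Disagreement}

To treat all couplings together, draw one $\beta$, a pool of $2N$ neurons and a pool of $2n$ samples.
Each of two models uses a deterministic set of $N$ neurons and $n$ samples from the pools.
We assume that they have $(\pi_W+o(1))N$ neurons and $(\pi_X+o(1))n$ samples in common, where $\pi_W,\pi_X\in[0,1]$.
A prime marks the second model.
Vectors indexed by neurons or samples, such as $a$ and $a'$, are extended by zeros to the whole pool.

\begin{definition}[Disagreement]
The disagreement in domain $j$ is $\Dis^j=\E[(\hat y(x)-\hat y'(x))^2]$, where $x\sim\normal(0,\Sigma_j)$ and all randomness is averaged.
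It is called
\begin{itemize}
\item \emph{independent}, $\Dis^j_{\rm I}$, if the models have no neuron or sample in common;
\item \emph{shared-sample}, $\Dis^j_{\rm SS}$, if they have all samples and no neuron in common;
\item \emph{shared-weight}, $\Dis^j_{\rm SW}$, if they have all neurons and no sample in common.
\end{itemize}
\end{definition}

\subsection{Conditions}

The following conditions are in force unless we say otherwise.

\begin{condition}\label{cond:limit}
The dimensions $n,d,N$ tend to infinity, $d/n\to\phi>0$, and $d/N\to\psi>0$.
\end{condition}

\begin{condition}\label{cond:spec}
Let $\lambda_l^\rs,\lambda_l^\rt$, $l\in[d]$, be the diagonal entries of $\Sigma_\rs,\Sigma_\rt$ in an orthonormal eigenbasis of $\Sigma_\rs$.
The empirical law of the pairs $(\lambda^\rs_l,\lambda^\rt_l)$ converges weakly to a law $\mu$, and the operator norms of $\Sigma_\rs,\Sigma_\rt$ stay bounded.
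We write $m_j=\E_\mu[\lambda^j]$.
\end{condition}

\begin{condition}\label{cond:act}
The activation is measurable and has exponential growth: $|\sigma(z)|\le C\exp(C|z|)$.
\end{condition}

For $Z\sim\normal(0,1)$, define
\[
\nu_j=\E\,\sigma(\sqrt{m_j}Z),\quad
c_j=\frac{\E[Z\sigma(\sqrt{m_j}Z)]}{\sqrt{m_j}},\quad
\rho_j=c_j^2,\quad
\omega_j=\frac{\Var\sigma(\sqrt{m_j}Z)}{\rho_j}-m_j\ge0 .
\]
As in \cite{LMH23}, these definitions presuppose $m_j,\rho_j>0$.
Condition \ref{cond:act} is weaker than its counterpart there, which also involves the derivative of $\sigma$.
The norm bound in Condition \ref{cond:spec} is part of \cite[Assumption 1]{TAP21}, on which the proof in \cite{LMH23} relies; see Section \ref{sec:when}.

\section{Asymptotics of Disagreement}

\subsection{Ridge Setting}

Define the functionals
\[
\cI^j_{p,q}=\phi\,\E_\mu\left[\frac{(\lambda^\rs)^{p-1}\lambda^j}{(\phi+\kappa\lambda^\rs)^q}\right],
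\]
where $\kappa$ is the unique non-negative solution (Lemma \ref{lem:alg}) of
\begin{equation}\label{eq:kappa}
\kappa(\omega_\rs+\cI^\rs_{1,1})=\frac{\psi+\phi-\sqrt{(\psi-\phi)^2+4\kappa\psi\phi\gamma/\rho_\rs}}{2\psi}.
\end{equation}
Further, set
\begin{equation}\label{eq:tau}
\tau=\frac{\sqrt{(\psi-\phi)^2+4\kappa\psi\phi\gamma/\rho_\rs}+\psi-\phi}{2\psi\gamma},\qquad
\bar\tau=\frac1\gamma+\frac\psi\phi\Big(\tau-\frac1\gamma\Big),
\end{equation}
and abbreviate
\[
J=\omega_\rs+\phi\cI^\rs_{1,2},\qquad \Delta=\phi\gamma+\rho_\rs\gamma(\psi\tau+\phi\bar\tau)J .
\]

\begin{theorem}[The formulas of {\cite[Theorem 3.1]{LMH23}}]\label{thm:main}
The normalized traces of $K^{-1}$ and $\bar K^{-1}$ converge in $L^2$ to $\tau$ and $\bar\tau$.
For $j\in\{\rs,\rt\}$, unless $\nu_\rs=0\ne\nu_j$,
\begin{align*}
\lim\Dis^j_{\rm I}&=\frac{2\rho_j\psi\kappa}{\Delta}\Big[\gamma\tau(\omega_j+\phi\cI^j_{1,2})\cI^\rs_{2,2}
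+(\sigma_\ep^2+\cI^\rs_{1,1})J(\omega_j+\cI^j_{1,1})
+\frac\phi\psi\gamma\bar\tau(\sigma_\ep^2+\phi\cI^\rs_{1,2})\cI^j_{2,2}\Big],\\
\lim\Dis^j_{\rm SS}&=\lim\Dis^j_{\rm I}-\frac{2\rho_j\kappa^2(\sigma_\ep^2+\phi\cI^\rs_{1,2})\cI^j_{2,2}}{\rho_\rs(1-\kappa^2\cI^\rs_{2,2})},\\
\lim\Dis^j_{\rm SW}&=\lim\Dis^j_{\rm I}-\frac{2\rho_j\psi\kappa^2(\omega_j+\phi\cI^j_{1,2})\cI^\rs_{2,2}}{\rho_\rs(\phi-\psi\kappa^2\cI^\rs_{2,2})}.
\end{align*}
If $\nu_\rs=0\neq\nu_j$, the same limits hold after $\nu_j^2\,\E(\one^\top a-\one^\top a')^2$ is subtracted from each disagreement.
\end{theorem}

\subsection{Partially Shared Randomness}

Put $b=\beta/\sqrt d$, and let
\[
u=W^\top a/\sqrt d,\qquad e=b-c_\rs u .
\]
Thus $e$ is the error in the linear part of the predictor.
Theorem \ref{thm:main} follows by evaluating the next result at the four corners of the square $[0,1]^2$.

\begin{proposition}[Two linear equations]\label{prop:overlap}
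For $\pi_W,\pi_X\in[0,1]$, the system
\begin{equation}\label{eq:system}
\begin{aligned}
P&=\pi_W\,\frac\psi\phi\,\big[\kappa^2\cI^\rs_{2,2}(1+P)+JQ\big],\\
Q&=\pi_X\,\kappa^2\big[\sigma_\ep^2+\phi\cI^\rs_{1,2}+JP+\cI^\rs_{2,2}Q\big]
\end{aligned}
\end{equation}
has a unique solution, and
\begin{equation}\label{eq:overlaps}
\rho_\rs\,\E\ip a{a'}\to P,\qquad \E\ip e{\Sigma_je'}\to\phi\cI^j_{1,2}(1+P)+\cI^j_{2,2}Q .
\end{equation}
Moreover, the normalized traces of $K^{-1}$ and $\bar K^{-1}$ converge in $L^2$ to $\tau$ and $\bar\tau$.
\end{proposition}

\paragraph{Theoretical Innovations.}
Let $r$ be the rescaled training residual, and let $v=Xr/\sqrt d$ be the counterpart of $u$ for samples.
Integration by parts gives
\[
u\approx c_\rs\bar\alpha\,v+\xi,\qquad v\approx\alpha\,\Sigma_\rs e+\zeta,
\]
where $\alpha,\bar\alpha$ are scalars and $b,\xi,\zeta$ are asymptotically uncorrelated.
Across two models, the covariances of $\xi$ and of $\zeta$ are determined by $\E\ip a{a'}$ and $\E\ip r{r'}$.
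Leaving out one neuron or sample expresses these two inner products through $v$ and $e$ again, which gives \eqref{eq:system}.
This replaces the linear pencils.

Gaussian equivalence is not needed because the labels are random.
Given $W$ and $X$, the covariance of $(a,r)$ has norm of order $1/d$.
Hence it suffices to control errors in normalized traces, where crude bounds are enough.

\section{When Do the Formulas Hold?}\label{sec:when}

The case $\nu_\rs=0\ne\nu_j$ cannot occur in the source domain, or when $m_\rs=m_\rt$.
It also cannot occur for a non-negative activation such as ReLU, or for an odd one such as $\tanh$.
The statement in \cite{LMH23} does not rule it out, and it asks for compact support of $\mu$ instead of bounded norms.
Neither of our two exclusions can be dropped.

\begin{proposition}\label{prop:counter}
The formula for $\lim\Dis^\rt_{\rm I}$ fails in each of the following cases, although $\mu$ is a point mass and $\sigma$ is smooth and bounded with bounded derivative.
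\begin{enumerate}
\item[(a)] $\Sigma_\rs=I_d$ and $\Sigma_\rt=\operatorname{diag}(L_d,1,\dots,1)$, with $L_d\to\infty$ fast enough; $\sigma$ is odd, smooth and compactly supported, with $\rho_\rs>0$.
\item[(b)] $\Sigma_\rs=I_d$, $\Sigma_\rt=2I_d$, $\sigma_\ep>0$, and $\sigma(z)=\sin z+\cos z-\exp(-1/2)$.
\end{enumerate}
\end{proposition}

In case (b), the step that fails is the centering of the features in \cite[Appendix A.3]{LMH23}.
The computation that follows it concerns the model trained with $\sigma-\nu_\rs$ and evaluated with $\sigma-\nu_j$.
For that centered model, our proof gives the three formulas whatever the values of $\nu_\rs$ and $\nu_j$, because the first term on the right of \eqref{eq:decomp} is then absent.

\section{Conclusion}

The limits of independent, shared-sample and shared-weight disagreement all come from one $2\times2$ linear system, in which the coupling of the two models enters through two coefficients.
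The system can be derived in the nonlinear model by elementary Gaussian calculus.
The argument uses the Gaussian law of the inputs and weights in an essential way, so it does not address the universality over input distributions suggested by the experiments in \cite{LMH23}.

\appendix

\section{Technical Tools}

\subsection{Notation and Classical Facts}\label{sec:facts}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $\|x\|^2_\Gamma=x^\top\Gamma x$, and $\ntr$ for the normalized trace.
Constants $C$ do not depend on $d$.

Order symbols refer to \emph{all moments}.
For a random scalar, vector or matrix, $U=O(\delta_d)$ means that $\limsup_d\E\|U/\delta_d\|^m<\infty$ for every $m\geq1$, and $U=o(\delta_d)$ means that these moments tend to zero.
By H\"older's inequality, the symbols multiply in the usual way, and an $O(1)$ variable that tends to zero in probability is $o(1)$.
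Estimates indexed by neurons or samples are uniform in the index, by symmetry, so Minkowski's inequality allows us to sum them.

We use three facts; see \cite{Ver18,BLM13,Nua06}.
\begin{enumerate}
\item[(F1)] A matrix with i.i.d.\ $\normal(0,1)$ entries and at most $Cd$ rows and columns is $O(\sqrt d)$. Hence $W,X,\beta=O(\sqrt d)$.
\item[(F2)] Let $g\sim\normal(0,\Gamma)$, and let $f$ be smooth with polynomially bounded derivatives. Then $\E[gf(g)]=\Gamma\,\E\nabla f(g)$ (integration by parts) and $\Var f(g)\le\|\Gamma\|\,\E\|\nabla f(g)\|^2$ (Poincar\'e inequality).
\item[(F3)] The normalized Hermite polynomials $H_l$ form an orthonormal basis of $L^2(\normal(0,1))$. For jointly Gaussian standard variables, $\E[H_l(Z_1)H_m(Z_2)]=\one_{l=m}(\E Z_1Z_2)^l$.
\end{enumerate}

\subsection{The Normal Equations}

We refer to both neurons and samples as \emph{units}.
The letter $k$ denotes a neuron, $i$ a sample, and $p,q$ units of either kind.
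For one model, define
\begin{equation}\label{eq:normal}
S=\frac1{\sqrt N}\begin{bmatrix}0&-F\\F^\top&0\end{bmatrix},\quad
G=(\sqrt\gamma I+S)^{-1},\quad
h=\frac1{\sqrt N}\begin{bmatrix}0\\Y\end{bmatrix},\quad
\theta=\begin{bmatrix}a\\r\end{bmatrix}=Gh .
\end{equation}
Since $S$ is skew-symmetric, $\|G\|\le\gamma^{-1/2}$.
The identity $G=(\sqrt\gamma I-S)(\gamma I-S^2)^{-1}$ shows that the diagonal blocks of $G$ are $\sqrt\gamma\bar K^{-1}$ and $\sqrt\gamma K^{-1}$.
It also shows that $a$ agrees with \eqref{eq:pred} and that $r=\sqrt{\gamma/N}\,K^{-1}Y$.
We set $v=Xr/\sqrt d$.

Call a random vector $\vartheta$ of length at most $Cd$ \emph{spread} given a sigma-field $\cF$ if $\E[\vartheta\vartheta^\top\mid\cF]=O(1/d)$.
This property is preserved by linear combinations and by passing to a smaller sigma-field.
Since $|\tr(AM)|\le\|A\|\|M\|_*$, it implies
\begin{equation}\label{eq:spread}
\E[\vartheta^\top M\vartheta]\to0\qquad\text{for every $\cF$-measurable $M$ with }\|M\|_*=o(d).
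\end{equation}
From now on, $\cF$ is generated by all weights and training inputs in the pools.
Given $\cF$, the vector $Y$ is centered Gaussian with covariance $X^\top X/d+\sigma_\ep^2I=O(1)$.
Therefore, for every activation,
\begin{equation}\label{eq:size}
h\text{ and }\theta\text{ are spread given }\cF,\qquad \theta_p=O(d^{-1/2}),\qquad \theta,u,v,e=O(1).
\end{equation}

\subsection{Averaging over a Fresh Gaussian Vector}

Let $(\Gamma_1,\Gamma_2)$ be either $(I_d,\Sigma_j)$ or $(\Sigma_j,I_d)$, and let $g\sim\normal(0,\Gamma_1)$ and $z\sim\normal(0,\Gamma_2)$ be independent.
Given $g$, the variable $g^\top z/\sqrt d$ is $\normal(0,s^2)$ with $s^2=g^\top\Gamma_2g/d$.
In both cases $ds^2$ is a sum of independent $\chi^2_1$ variables, weighted by the eigenvalues of $\Sigma_j$.
These weights are bounded and their average tends to $m_j>0$, so a fixed positive fraction of them exceed $m_j/2$.
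It follows that $s^2=m_j+o(1)$, that $1/s=O(1)$, and that $\exp(Cs^2)=O(1)$ for every $C$.

If $f$ is measurable with exponential growth, then $s\mapsto\E f(sZ)$ is bounded by $C\exp(Cs^2)$.
It is also continuous on $(0,\infty)$, by dominated convergence applied to the Gaussian density.
Hence
\begin{equation}\label{eq:lln}
\E_zf(g^\top z/\sqrt d)=\E f(\sqrt{m_j}Z)+o(1).
\end{equation}
By Chebyshev's inequality given $g$, \eqref{eq:lln} remains true if $\E_z$ is replaced by the average over $n$ or $N$ independent copies of $z$.

\begin{lemma}\label{lem:fresh}
Let $(g_p)$ be at most $Cd$ independent $\normal(0,\Gamma_1)$ vectors.
Let $\vartheta$ be spread given $(g_p)$, and let $\ell=O(1)$ be a random vector in $\R^d$.
If $z\sim\normal(0,\Gamma_2)$ is independent of $((g_p),\vartheta,\ell)$, then
\[
\E\Big(\sum_p\vartheta_p\,\sigma\Big(\frac{g_p^\top z}{\sqrt d}\Big)-\ell^\top z\Big)^2
=\nu_j^2\,\E(\one^\top\vartheta)^2
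+\E\Big\|\frac{c_j}{\sqrt d}\sum_p\vartheta_pg_p-\ell\Big\|_{\Gamma_2}^2
+\rho_j\omega_j\,\E\|\vartheta\|^2+o(1).
\]
By polarization, the corresponding bilinear identity holds for two pairs $(\vartheta,\ell)$ and $(\vartheta',\ell')$.
\end{lemma}

\begin{proof}
Condition on everything except $z$.
Let $T_p=g_p^\top z/\sqrt d$, with variance $s_p^2$.
Expand $\sigma(T_p)=\hat\nu_p+\hat c_pT_p+\sigma_p^\perp$, where $\sigma_p^\perp$ collects the Hermite polynomials in $T_p/s_p$ of degree at least two.
Put $\Omega_{pq}=\E_z[\sigma^\perp_p\sigma^\perp_q]$.
By (F3), the conditional second moment equals
\[
\Big(\sum_p\vartheta_p\hat\nu_p\Big)^2+\Big\|\frac1{\sqrt d}\sum_p\vartheta_p\hat c_pg_p-\ell\Big\|^2_{\Gamma_2}+\vartheta^\top\Omega\vartheta .
\]
By \eqref{eq:lln}, we have $\hat\nu_p=\nu_j+o(1)$, $\hat c_p=c_j+o(1)$ and $\Omega_{pp}=\rho_j\omega_j+o(1)$.

Replace $\hat\nu_p$ by $\nu_j$ and $\hat c_p$ by $c_j$ inside the two squares.
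In each, the squared norm of the change is a form $\vartheta^\top M\vartheta$ with $M\succeq0$.
The traces are $\sum_p(\hat\nu_p-\nu_j)^2$ and $\sum_p(\hat c_p-c_j)^2s_p^2$, both $o(d)$.
By \eqref{eq:spread}, the changes tend to zero in $L^2$.
The new expressions are bounded in $L^2$ because $\vartheta$ is spread, so the replacement costs $o(1)$.

For $p\ne q$, the correlation of $T_p$ and $T_q$ is $g_p^\top\Gamma_2g_q/(ds_ps_q)=O(d^{-1/2})$.
By (F3) and Cauchy--Schwarz, $|\Omega_{pq}|$ is at most the square of this correlation times $\sqrt{\Omega_{pp}\Omega_{qq}}$, so $\Omega_{pq}=O(1/d)$.
Thus $\Omega-\rho_j\omega_jI$ has Frobenius norm $o(\sqrt d)$ and nuclear norm $o(d)$, and \eqref{eq:spread} applies again.
\end{proof}

\subsection{The Second-Order Stein Formula}

For independent vectors $g_p\sim\normal(0,\Gamma_p)$ in $\R^d$ and a scalar function $f$ of all of them, define the vectors
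\[
D_pf=\Gamma_p\nabla_{g_p}f,\qquad D_p^*f=g_pf-D_pf .
\]

\begin{lemma}\label{lem:stein}
Let $f_1,f_2$ be smooth with polynomially bounded derivatives, and let $B$ be a deterministic matrix.
Then $\E D_p^*f_1=0$ and
\[
\E\ip{D_p^*f_1}{BD_q^*f_2}=\one_{p=q}\tr(B\Gamma_p)\,\E[f_1f_2]+\E\ip{D_pf_2}{BD_qf_1}.
\]
\end{lemma}

\begin{proof}
By (F2), the $l$-th coordinate $D^*_{pl}$ is the adjoint of $D_{pl}$; in particular $\E D_p^*f_1=0$.
The product rule gives $D_{pl}D^*_{qm}=\one_{p=q}(\Gamma_p)_{lm}+D^*_{qm}D_{pl}$.
Hence
\[
\E[D^*_{pl}f_1\,D^*_{qm}f_2]=\E[f_1\,D_{pl}D^*_{qm}f_2]=\one_{p=q}(\Gamma_p)_{lm}\E[f_1f_2]+\E[D_{qm}f_1\,D_{pl}f_2].
\]
Multiply by $B_{lm}$ and sum over $l,m$.
\end{proof}

\subsection{The Self-Consistent Equation}

Directly from the definition,
\begin{equation}\label{eq:I}
\cI^j_{1,1}=\phi\cI^j_{1,2}+\kappa\cI^j_{2,2}.
\end{equation}

\begin{lemma}\label{lem:alg}
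Equation \eqref{eq:kappa} has a unique solution $\kappa\ge0$, and $(\kappa,\tau,\bar\tau)$ is the unique positive solution of
\begin{equation}\label{eq:sc}
\kappa=\gamma\rho_\rs\tau\bar\tau,\qquad
1-\gamma\tau=\frac\phi\psi(1-\gamma\bar\tau)=\kappa(\omega_\rs+\cI^\rs_{1,1}).
\end{equation}
The system \eqref{eq:system} is nonsingular, and $\kappa,\tau,\bar\tau,P,Q$ are continuous in $(\rho_\rs,\omega_\rs)\in(0,\infty)\times[0,\infty)$.
\end{lemma}

\begin{proof}
As $\kappa$ grows from $0$, the left side of \eqref{eq:kappa} increases from $0$, while the right side decreases strictly from a positive value to $-\infty$.
So the root is unique, positive and continuous in the parameters.
The first two equalities in \eqref{eq:sc} say that $\psi\gamma\tau$ and $\phi\gamma\bar\tau$ have product $\kappa\psi\phi\gamma/\rho_\rs$ and difference $\psi-\phi$.
For positive numbers this is equivalent to \eqref{eq:tau}, and the last equality then becomes \eqref{eq:kappa}.

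By \eqref{eq:I} and \eqref{eq:sc}, for $\pi_W=\pi_X=1$ the system \eqref{eq:system} reads
\begin{equation}\label{eq:matrix}
\begin{bmatrix}\gamma\bar\tau+\frac\psi\phi\kappa J&-\frac\psi\phi J\\[2pt]-\kappa^2J&\gamma\tau+\kappa J\end{bmatrix}
\begin{bmatrix}P\\Q\end{bmatrix}
=\kappa^2\begin{bmatrix}\frac\psi\phi\cI^\rs_{2,2}\\[2pt]\sigma_\ep^2+\phi\cI^\rs_{1,2}\end{bmatrix},
\qquad\text{with determinant }\frac{\kappa\Delta}{\rho_\rs\phi}>0 .
\end{equation}
Lowering $\pi_W$ or $\pi_X$ can only raise the diagonal entries and move the off-diagonal entries towards zero, so the determinant stays positive.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We deduce the theorem from Proposition \ref{prop:overlap}, which is proved in Section \ref{sec:overlap} and contains the claim about traces.

\subsubsection{Decomposition of the disagreement}

Apply Lemma \ref{lem:fresh} to the pool of weights, with $z=x$, $\vartheta=a-a'$ and $\ell=0$.
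Since $c_\rs(u-u')=e'-e$,
\begin{equation}\label{eq:decomp}
\Dis^j=\nu_j^2\,\E(\one^\top a-\one^\top a')^2+\frac{\rho_j}{\rho_\rs}\E\|e-e'\|^2_{\Sigma_j}+\rho_j\omega_j\,\E\|a-a'\|^2+o(1).
\end{equation}
The first term is zero if $\nu_j=0$.
We claim that it tends to zero if $\nu_\rs\ne0$.
Averaging the sample rows of $(\sqrt\gamma I+S)\theta=h$ gives
\[
\sum_k\bar F_ka_k=\frac{\sqrt N}n\sum_i(h_i-\sqrt\gamma\,r_i),\qquad \bar F_k=\frac1n\sum_iF_{ki}.
\]
The right side tends to zero in $L^2$, because $h$ and $r$ are spread.
By \eqref{eq:lln}, $\bar F_k=\nu_\rs+o(1)$, so \eqref{eq:spread} gives $\sum_k(\bar F_k-\nu_\rs)a_k\to0$ in $L^2$.
Thus $\nu_\rs\one^\top a\to0$ in $L^2$, and likewise for $a'$, which proves the claim.

Now expand the other two squares in \eqref{eq:decomp}.
Apply \eqref{eq:overlaps} to the given pair, and to each model paired with itself.
The sum of these two terms converges to
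\[
2V^j(1,1)-2V^j(\pi_W,\pi_X),\qquad\text{where}\quad
V^j(\pi_W,\pi_X)=\frac{\rho_j}{\rho_\rs}\big[(\omega_j+\phi\cI^j_{1,2})P+\cI^j_{2,2}Q\big].
\]

\subsubsection{The four corners}

The solutions of \eqref{eq:system} are
\begin{align*}
(\pi_W,\pi_X)=(0,0):\quad&P=0,&&Q=0;\\
(0,1):\quad&P=0,&&Q=\frac{\kappa^2(\sigma_\ep^2+\phi\cI^\rs_{1,2})}{1-\kappa^2\cI^\rs_{2,2}};\\
(1,0):\quad&P=\frac{\psi\kappa^2\cI^\rs_{2,2}}{\phi-\psi\kappa^2\cI^\rs_{2,2}},&&Q=0 .
\end{align*}
At $(1,1)$, Cramer's rule in \eqref{eq:matrix} and the identity \eqref{eq:I} give
\[
P=\frac{\rho_\rs\psi\kappa}\Delta\Big[\gamma\tau\cI^\rs_{2,2}+J(\sigma_\ep^2+\cI^\rs_{1,1})\Big],\qquad
Q=\frac{\rho_\rs\psi\kappa}\Delta\Big[\frac\phi\psi\gamma\bar\tau(\sigma_\ep^2+\phi\cI^\rs_{1,2})+\kappa J(\sigma_\ep^2+\cI^\rs_{1,1})\Big].
\]
Insert these in $V^j(1,1)$, and combine the two multiples of $J(\sigma_\ep^2+\cI^\rs_{1,1})$ by \eqref{eq:I}.
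Then $2V^j(1,1)$ is the stated limit of $\Dis_{\rm I}^j$.
The quantities $2V^j(0,1)$ and $2V^j(1,0)$ are the terms subtracted in the formulas for $\Dis^j_{\rm SS}$ and $\Dis^j_{\rm SW}$. \qed

\subsection{Proof of Proposition \ref{prop:overlap}}\label{sec:overlap}

We drop the label $\rs$ from $\Sigma,c,\rho,\omega$ and $\cI$.
Until Section \ref{sec:general}, we assume that $\sigma$ is \emph{regular}: it is smooth, it and each of its derivatives are bounded, and $\nu_\rs=0$.

\subsubsection{Preliminary computations}

Fix $\beta$ and the label noise, and let a dot denote the derivative along a direction of unit Frobenius norm in $(W,X)$.
By (F1), $\dot F=O(1)$, so $\dot S=O(d^{-1/2})$; also $\dot h=O(d^{-1/2})$.
These bounds hold for all directions at once.
From
\begin{equation}\label{eq:dot}
\dot G=-G\dot SG,\qquad\dot\theta=G(\dot h-\dot S\theta),
\end{equation}
we see that the full gradients with respect to $(W,X)$ satisfy
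\begin{equation}\label{eq:grad}
\nabla G_{pp}=O(d^{-1/2}),\qquad\nabla\theta_p=O(d^{-1/2}).
\end{equation}
The Poincar\'e inequality now gives $G_{pp}=\E G_{pp}+o(1)$.
By symmetry, $\E G_{pp}$ depends only on whether $p$ is a neuron or a sample.

Next, define $G^{(p)}$ and $\theta^{(p)}$ by deleting unit $p$ from $S$ and $h$ in \eqref{eq:normal}, and pad them with zeros.
They do not depend on unit $p$, and $\theta^{(p)}$ is spread for the same reason as $\theta$.
Let $S_p$ be row $p$ of $S$.
By block inversion, $G-G^{(p)}$ has rank one, and
\begin{equation}\label{eq:schur}
\frac1{G_{pp}}=\sqrt\gamma+S_pG^{(p)}S_p^\top,\qquad
\frac{\theta_p}{G_{pp}}=h_p-S_p\theta^{(p)},\qquad
\theta_q-\theta_q^{(p)}=\theta_p\,(G^{(p)}S_p^\top)_q\quad(q\ne p).
\end{equation}
Since $\sigma$ is bounded, $\|S_p\|\le C$.
Hence $G_{pp}\ge1/C$, and $\theta-\theta^{(p)}=o(1)$ by \eqref{eq:size}.

All sequences in the proposition are bounded, so it suffices to identify their subsequential limits.
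Pass to a subsequence along which
\begin{equation}\label{eq:limits}
G_{ii}=\sqrt\gamma\,\tau+o(1),\quad G_{kk}=\sqrt\gamma\,\bar\tau+o(1),\quad
\rho\,\E\ip a{a'}\to P,\quad\E\ip r{r'}\to\Lambda
\end{equation}
for some numbers $\tau,\bar\tau>0$ and $P,\Lambda$.
For now, these relations define $\tau,\bar\tau,P$, and we define
\[
\alpha=\frac{\sqrt{\gamma\psi}}\phi\,\tau,\qquad
\bar\alpha=\sqrt{\frac\gamma\psi}\,\bar\tau,\qquad
\kappa=\gamma\rho\tau\bar\tau=\phi\rho\alpha\bar\alpha,\qquad
Q=\phi\rho^2\bar\alpha^2\Lambda .
\]
The functionals $\cI$ are evaluated at this $\kappa$.
We will show that these numbers satisfy \eqref{eq:overlaps}, \eqref{eq:system} and \eqref{eq:sc}.
Lemma \ref{lem:alg} then identifies them with the numbers in the statement, and the claim about traces follows by averaging the diagonal entries in \eqref{eq:limits}.

\subsubsection{Integration by parts}

We use Lemma \ref{lem:stein} for the vectors $w_k$ and $x_i$ of the pools, conditionally on $\beta$ and the noise.
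Define
\[
\xi=\frac1{\sqrt d}\sum_kD_k^*a_k=u-\frac1{\sqrt d}\sum_k\nabla_{w_k}a_k,\qquad
\zeta=\frac1{\sqrt d}\sum_iD_i^*r_i=v-\frac{\Sigma}{\sqrt d}\sum_i\nabla_{x_i}r_i .
\]
Let $\Phi_{ki}$ be the derivative of $\sigma$ at $w_k^\top x_i/\sqrt d$.
By \eqref{eq:dot},
\begin{align*}
\sqrt{Nd}\;\nabla_{w_k}a_k&=G_{kk}\sum_i\Phi_{ki}r_ix_i-a_k\sum_iG_{ki}\Phi_{ki}x_i,\\
\sqrt{Nd}\;\nabla_{x_i}r_i&=G_{ii}\Big(\beta-\sum_k\Phi_{ki}a_kw_k\Big)+r_i\sum_kG_{ik}\Phi_{ki}w_k .
\end{align*}
Each of the four sums is $X$ or $W^\top$ applied to an $O(1)$ vector, and so is $O(\sqrt d)$.
Since $a_k,r_i=O(d^{-1/2})$, we may drop the last term of each line, and replace $G_{kk},G_{ii}$ by their limits, with error $o(\sqrt d)$.
Now average the first line over $k$ and the second over $i$.
By \eqref{eq:lln} and (F2), the average of $\Phi_{ki}$ over either index is $c+o(1)$.
Replacing it by $c$ again costs $o(\sqrt d)$, by (F1) and \eqref{eq:size}.
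The two averages are therefore $\sqrt{\gamma d}\,\bar\tau cv+o(\sqrt d)$ and $\sqrt{\gamma d}\,\tau e+o(\sqrt d)$, which means that
\[
u=c\bar\alpha v+\xi+o(1),\qquad v=\alpha\Sigma e+\zeta+o(1).
\]
Recall that $e=b-cu$.
With $R=\phi(\phi I+\kappa\Sigma)^{-1}$, these linear equations give
\begin{equation}\label{eq:rep}
e=R(b-c\xi)-\rho\bar\alpha R\zeta+o(1),\qquad
v=\alpha\Sigma R(b-c\xi)+R\zeta+o(1).
\end{equation}
They also show that $\xi,\zeta=O(1)$.

By Lemma \ref{lem:stein}, $\xi$ and $\zeta$ have mean zero given $b$, and for deterministic $B$ of bounded norm,
\[
\E\ip\xi{B\xi'}=\ntr(B)\,\E\ip a{a'}+o(1),\qquad
\E\ip\zeta{B\zeta'}=\ntr(B\Sigma)\,\E\ip r{r'}+o(1),
\]
while $\E\ip\xi{B\zeta'}$ and $\E\ip\zeta{B\xi'}$ are $o(1)$.
Indeed, by \eqref{eq:grad}, each remainder is at most
\[
\frac Cd\sum_{p,q}\E\big[\|D_p\theta'_q\|\,\|D_q\theta_p\|\big]\le\frac Cd\sum_p\E\big[\|\nabla\theta_p\|^2+\|\nabla\theta_p'\|^2\big]=O(1/d).
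\]
We also have $\E bb^\top=I/d$.
Finally, Condition \ref{cond:spec} gives $\ntr(\Sigma R)\to\cI_{1,1}$, $\ntr(\Sigma_jR^2)\to\phi\cI^j_{1,2}$ and $\ntr(\Sigma_j\Sigma R^2)\to\phi\cI^j_{2,2}$.
Taking inner products in \eqref{eq:rep}, we obtain
\begin{align}
\E\ip e{\Sigma_je'}&\to\phi\cI^j_{1,2}(1+P)+\cI^j_{2,2}Q,\label{eq:ee}\\
\E\ip v{v'}&\to\alpha^2\phi\cI_{2,2}(1+P)+\phi\cI_{1,2}\Lambda,\label{eq:vv}\\
\E\ip bv&\to\alpha\cI_{1,1}.\label{eq:bv}
\end{align}
In particular, \eqref{eq:overlaps} holds.

\subsubsection{Leaving out one shared unit}

We have $\sqrt N\theta_p/G_{pp}=O(1)$, so \eqref{eq:limits} and the middle identity in \eqref{eq:schur} give
\[
\sqrt Na_k=\sqrt\gamma\,\bar\tau\sum_iF_{ki}r_i^{(k)}+o(1),\qquad
\sqrt Nr_i=\sqrt\gamma\,\tau\Big(\ep_i+b^\top x_i-\sum_kF_{ki}a_k^{(i)}\Big)+o(1).
\]
For a shared neuron $k$, apply the bilinear form of Lemma \ref{lem:fresh} to the pool of inputs, with $z=w_k$ and the pairs $(r^{(k)},0)$ and $(r'^{(k)},0)$.
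For a shared sample $i$, apply it to the pool of weights, with $z=x_i$ and the pairs $(a^{(i)},b)$ and $(a'^{(i)},b)$; the noise $\ep_i$ is independent of all of these.
Since $\nu_\rs=0$ and $\theta^{(p)}=\theta+o(1)$, the results are
\begin{align*}
N\,\E[a_ka_k']&=\gamma\bar\tau^2\big(\rho\,\E\ip v{v'}+\rho\omega\,\E\ip r{r'}\big)+o(1),\\
N\,\E[r_ir_i']&=\gamma\tau^2\big(\sigma_\ep^2+\E\ip e{\Sigma e'}+\rho\omega\,\E\ip a{a'}\big)+o(1).
\end{align*}
Only shared units contribute to $\ip a{a'}$ and $\ip r{r'}$.
Sum over them, insert \eqref{eq:ee} and \eqref{eq:vv}, and use $\gamma\bar\tau^2=\psi\bar\alpha^2$ and $(\psi/\phi)\gamma\tau^2=\phi\alpha^2$.
This gives
\[
P=\pi_W\psi\rho^2\bar\alpha^2\big[\alpha^2\phi\cI_{2,2}(1+P)+J\Lambda\big],\qquad
\Lambda=\pi_X\phi\alpha^2\big[\sigma_\ep^2+\phi\cI_{1,2}+JP+\cI_{2,2}Q\big].
\]
By the definitions of $\kappa$ and $Q$, this is \eqref{eq:system}.

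\subsubsection{Identification of the constants}

Let $F_k$ be row $k$ of $F$, and let $K_k=K-F_k^\top F_k/N$.
The first identity in \eqref{eq:schur} reads
\[
\frac1{\sqrt\gamma\,G_{kk}}=1+\frac1NF_kK_k^{-1}F_k^\top=1+\E_\eta(F_k\vartheta)^2,\qquad\vartheta=(NK_k)^{-1/2}\eta,
\]
where $\eta\sim\normal(0,I_n)$ is independent of everything else.
The vector $\vartheta$ is spread and does not depend on $w_k$.
Take expectations and apply Lemma \ref{lem:fresh} with $z=w_k$.
Since $K_k^{-1}-K^{-1}$ has bounded norm and rank at most one,
\[
\frac1{\gamma\bar\tau}=1+\rho\,\frac{\E\tr(XK^{-1}X^\top)}{Nd}+\rho\omega\,\frac{\E\tr K^{-1}}N+o(1).
\]
The last fraction tends to $(\psi/\phi)\tau$.
Since $v=\sqrt{\gamma/(Nd)}\,XK^{-1}Y$ and $\E[Yb^\top\mid\cF]=X^\top/d$, the middle fraction equals $\sqrt{d/(\gamma N)}\,\E\ip bv$.
By \eqref{eq:bv}, it tends to $(\psi/\phi)\tau\cI_{1,1}$.
Multiplying by $\gamma\bar\tau$, we find
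\[
1-\gamma\bar\tau=\frac\psi\phi\,\kappa(\omega+\cI_{1,1}).
\]
Also, $F^\top F$ and $FF^\top$ have the same nonzero eigenvalues, so $n-\gamma\tr K^{-1}=N-\gamma\tr\bar K^{-1}$.
In the limit, $1-\gamma\tau=(\phi/\psi)(1-\gamma\bar\tau)$.
This establishes \eqref{eq:sc} and proves the proposition for regular activations.

\subsubsection{General activations}\label{sec:general}

Let $\sigma$ satisfy Condition \ref{cond:act}, and let $\delta>0$.
Smooth compactly supported functions are dense in Gaussian $L^2$.
Centering one of them, we obtain a regular $\tilde\sigma$ with $\E[(\sigma-\nu_\rs-\tilde\sigma)^2(\sqrt{m_\rs}Z)]\le\delta^2$.
A tilde will mark the model trained with $\tilde\sigma$ on the same weights and data.
As $\delta\to0$, we have $(\tilde c,\tilde\rho,\tilde\omega)\to(c,\rho,\omega)$.
The constants below do not depend on $\delta$.

Replacing $\sigma$ by $\sigma-\nu_\rs$ changes $G$ by a matrix of rank at most two and norm at most $2\gamma^{-1/2}$.
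Replacing $\sigma-\nu_\rs$ by $\tilde\sigma$ changes $G$ by at most $C\|F-\nu_\rs\one\one^\top-\tilde F\|_F/\sqrt N$ in Frobenius norm, by the resolvent identity.
Hence, by \eqref{eq:lln}, the variable $U=\|G-\tilde G\|_F^2/d$ satisfies
\[
U\le C,\qquad\limsup_d\E U\le C\delta^2 .
\]
Since $h$ is spread, $\E[\|\theta-\tilde\theta\|^2\mid\cF]\le O(1)\,U$.
By (F1) and Cauchy--Schwarz,
\[
\limsup_d\E\big[\|a-\tilde a\|^2+\|u-\tilde u\|^2\big]\le C\delta .
\]
The normalized traces of $K^{-1}$ and $\bar K^{-1}$ change by at most $C\sqrt U$.
Thus, as $d\to\infty$ and then $\delta\to0$, the vectors $a,e$ and the two traces differ from their tilde versions by amounts that vanish in $L^2$, and the same holds for the second model.
All of them are bounded in $L^2$, and the limits in the proposition are continuous in $(\rho,\omega)$ by Lemma \ref{lem:alg}.
The proposition for $\sigma$ therefore follows from the proposition for $\tilde\sigma$. \qed

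\subsection{Proof of Proposition \ref{prop:counter}}

(a) Here $\mu$ is the point mass at $(1,1)$, and the formula gives a positive limit.
Fix $d$ and let $L_d\to\infty$, writing $x=\Sigma_\rt^{1/2}z$ with $z$ standard Gaussian.
Almost surely $|w_k^\top x|\to\infty$ for every $k$, so all test features eventually vanish.
By dominated convergence, the disagreement tends to zero.
We can therefore choose $L_d$ so that $\Dis^\rt_{\rm I}\le1/d$.

(b) Here $\nu_\rs=0$, $\nu_\rt=\exp(-1)-\exp(-1/2)\ne0$, and $\rho_j=\exp(-m_j)>0$.
By Theorem \ref{thm:main}, it suffices to show that $\E(\one^\top a-\one^\top a')^2$ stays away from zero.
Let $T=\|F^\top\one\|^2/N^2$, so that $T\le\|K\|$.
Taking the variance over the label noise of the first model, and then using Cauchy--Schwarz, we get
\[
\E(\one^\top a-\one^\top a')^2\ge\sigma_\ep^2\,\frac{\E\|K^{-1}F^\top\one\|^2}{N^2}\ge\sigma_\ep^2\,\E\frac T{\|K\|^2}\ge\sigma_\ep^2\,\frac{(\E T)^2}{\E\|K\|^3}.
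\]
The rows of $F$ are i.i.d.\ given $X$, so $\E T\ge(n/N)\,\E\Var(F_{11}\mid X)\to(\psi/\phi)\Var\sigma(Z)>0$.

It remains to check that $F=O(\sqrt d)$, so that $K=O(1)$.
The entries of $\E[F\mid X]$ are $\exp(-\|x_i\|^2/(2d))-\exp(-1/2)=O(d^{-1/2})$, so this matrix is $O(\sqrt d)$.
For unit vectors $z_1,z_2$, the map $W\mapsto z_1^\top Fz_2$ is Lipschitz with constant $L=\sqrt{2/d}\,\|X\|=O(1)$.
By Gaussian concentration \cite{BLM13}, given $X$ it deviates from its mean by more than $Lt$ with probability at most $2\exp(-t^2/2)$.
A union bound over $1/4$-nets of the two unit spheres \cite{Ver18} gives
\[
\mathbb P\big(\|F-\E[F\mid X]\|>2Lt\;\big|\;X\big)\le2\cdot9^{N+n}\exp(-t^2/2).
\]
Hence $F-\E[F\mid X]=O(\sqrt d)$, as required. \qed

\end{document}
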